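# ONE SOFTPLUS NEURON HAS ONE CRITICAL POINT FOR EVERY POSITIVE TEACHER

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal compression of a teacher network into a single neuron has so far been characterized for highly symmetric teachers. We show that for softplus no symmetry is needed. For Gaussian inputs and any teacher with positive outgoing weights, whatever the number, norms and angles of its incoming vectors, the loss of the one-neuron network has exactly one critical point. This point is a non-degenerate global minimum, and gradient flow converges to it from every initialization. The same holds for a class of convex targets that includes deep networks. We then prove that the optimal neuron is always a damped average of the teacher neurons, with an outgoing weight at least the sum of theirs. For ReLU, we classify the critical points whenever no two teacher vectors form an obtuse angle, and we show that this angle threshold cannot be relaxed uniformly in the width.

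## 1 Introduction

A network with one neuron is the simplest model in which a student must compress its teacher. Anonymous (n.d.) studied it for the *unit-orthonormal* teacher, which has $k$ orthonormal incoming vectors and unit outgoing weights. Their main result (Theorems 3.2–3.4) states that a critical neuron aligns equally with all teacher vectors. For softplus, it also has norm at most $1/\sqrt k$ and outgoing weight at least $k$. Their softplus theorem asserts uniqueness of the critical point only for $k=1$, and they leave non-orthogonal vectors and general outgoing weights as open problems. We therefore ask: *"Does the simple landscape of one neuron depend on the symmetry of the teacher?"*

For softplus, we prove that it does not. If the teacher's outgoing weights are positive, the whole parameter space contains a single critical point, and it is a damped average. The teacher may be wider than the input dimension, and its vectors may be nearly parallel, opposite, or of very different lengths. For ReLU the geometry does matter, but it suffices to exclude obtuse angles. All results concern the population loss, and we do not treat saturating activations such as tanh.

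### 1.1 Related Work

Learning one teacher neuron with one student neuron is well understood (Tian, 2017; Yehudai & Shamir, 2020). For wider teachers, the closest results are those of Anonymous (n.d.) and Şimşek et al. (2023). The latter prove equal alignment for the unit-orthonormal teacher under a condition that they verify for several activations, including softplus with $\beta\le2$. They obtain closed forms for erf and ReLU, while for softplus they solve the equation for the norm numerically. For ReLU, Li et al. (2026) identify the optimal direction for equiangular unit vectors with equal weights and angle at most $\pi/2$, or about $127.5^\circ$ when $k=2$. They also classify the critical points of a two-neuron model. Şimşek et al. (2025) study orthogonal and equiangular teachers under the correlation loss, for activations without a linear component.

A separate line of work allows arbitrary targets. One neuron can then have exponentially many local minima on a finite sample (Auer et al., 1995), and finding the best ReLU is conditionally hard even for Gaussian inputs (Goel et al., 2019). The guarantees of Frei et al. (2020) and Diakonikolas et al. (2022) for gradient descent are accordingly approximate. We identify a large class of non-realizable targets for which gradient flow finds the exact optimum.

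We take from Anonymous (n.d.) the use of Stein's lemma, and of the one-dimensional FKG (Chebyshev) inequality after a change of measure. The Gaussian mixture representation of the logistic law is due to Andrews & Mallows (1974); see also Stefanski (1991). The quantity $\|w\|^2-a^2$, which we use to bound trajectories, is the conserved quantity of homogeneous networks (Du et al., 2018). Deducing uniqueness from a definite Hessian at every critical point is a classical strategy (Mäkeläinen et al., 1981).

## 2 Preliminaries and Overview

The input is $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$ with $\Sigma\succ0$, and $\langle\cdot\rangle$ denotes the average over $x$. A neuron with incoming vector $w\in\mathbb R^d$ and outgoing weight $a\in\mathbb R$ has loss

$$L(w,a)=\big\langle(a\sigma(w\cdot x)-f^*(x))^2\big\rangle=a^2M(w)-2aC(w)+\text{const},\tag{1}$$

where $M(w)=\langle\sigma(w\cdot x)^2\rangle$ and $C(w)=\langle\sigma(w\cdot x)f^*(x)\rangle$. The activation is either ReLU or softplus, $\sigma_\beta(z)=\beta^{-1}\log(1+e^{\beta z})$ with $\beta>0$. A *positive teacher* is a target

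$$f^*(x)=\sum_{i=1}^k b_i\,\sigma(v_i\cdot x),\qquad b_i>0,\quad v_i\in\mathbb R^d.\tag{2}$$

Without symmetry we cannot locate the critical points, so we show instead that each of them is a strict local minimum. The target enters the Hessian through $\langle\sigma''(w\cdot x)f^*(x)xx^T\rangle$. For softplus, $\sigma''$ is a mixture of Gaussian densities. Moreover, weighting a centered Gaussian by a positive teacher can at most double its second moment in any direction. Together with the first-order conditions, these facts bound the Hessian in terms of $\|w\|$ alone.

## 3 The Optimal Solution of the One-Neuron Network

Our main theorem uses only the following properties of the target.

**Assumption 3.1.** *The function $f^*:\mathbb R^d\to[0,\infty)$ satisfies*

*i. $f^*$ is convex and $f^*(0)>0$,*

*ii. $f^*(\lambda x)\le\lambda f^*(x)$ for all $x$ and all $\lambda\ge1$.*

Linear functions and non-negative constants are convex and satisfy (ii). Both properties are preserved by non-negative combinations. They are also preserved by $g\mapsto\sigma_\beta(g)$, because $\sigma_\beta$ is convex and increasing and $1+e^{\lambda t}\le(1+e^t)^\lambda$. Hence every positive softplus teacher satisfies Assumption 3.1. So does every non-zero deep softplus network with non-negative biases and non-negative weights after the first layer, a subclass of the input-convex networks of Amos et al. (2017).

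**Theorem 3.2.** *Let $\sigma=\sigma_\beta$ with any $\beta>0$, and let $f^*$ satisfy Assumption 3.1. Then $L$ has exactly one critical point $(w^*,a^*)$ in $\mathbb R^{d+1}$. It is the global minimum, and its Hessian is positive definite. Gradient flow converges to it from every initialization.*

This may be unexpected. The ReLU teacher $|x_1|$ has two opposite neurons, and by symmetry a ReLU student has at least two optimal directions. A softplus student can instead shrink $w$ and raise $a$, which produces a nearly constant function. For every finite $\beta$, this freedom is enough to leave a single critical point.

ReLU lacks this freedom, so its counterpart needs a condition on the angles.

**Theorem 3.3.** *Let $\sigma(z)=\max\{0,z\}$ and $\Sigma=I$. Consider a positive teacher whose vectors are non-zero, not all parallel, and satisfy $v_i\cdot v_j\ge0$. Let $\mathcal K$ be the convex cone they generate. The critical points of $L$ with $w\ne0$ form exactly two curves*

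$$\{(\rho w_\pm,\ a_\pm/\rho):\rho>0\},\qquad w_+\in\mathcal K,\quad w_-\in-\mathcal K,\quad a_\pm>0.$$

*The curve through $w_+$ consists of the global minima. The curve through $w_-$ consists of strict saddles.*

The saddles are present for the unit-orthonormal teacher too, and should be added to the list in Theorem 3.3 of Anonymous (n.d.). For $k=2$ their direction appears in Li et al. (2026).

We return to softplus and describe how the optimal neuron compresses the teacher.

**Theorem 3.4.** *Let $\sigma=\sigma_\beta$ with any $\beta>0$. For every positive teacher, the critical point satisfies*

$$w^*=\sum_{i=1}^k\lambda_iv_i\quad\text{for some }\lambda_i>0\text{ with }\sum_{i=1}^k\lambda_i\le1,\qquad\text{and}\qquad a^*\ge\sum_{i=1}^kb_i .$$

*Both inequalities are strict unless $v_1=\dots=v_k$.*

Consider the unit-orthonormal teacher with $k\ge2$ and $\Sigma=I$. Uniqueness and permutation symmetry force $w^*=\lambda\sum_iv_i$, and Theorem 3.4 gives $0<\|w^*\|<1/\sqrt k$ and $a^*>k$. The earlier softplus results are thus a special case, now with uniqueness and global convergence for every $k$ and $\beta$.

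## 4 Signs, Growth and Angles Limit Uniqueness

Three examples show what happens outside our hypotheses.

**Proposition 4.1.** *Let $\Sigma=I$.*

*i. For $\sigma=\sigma_1$ and $f^*(x)=\sigma(x_1)-\sigma(x_2)$, the loss does not have a unique global minimum.*

*ii. For $\sigma=\sigma_1$ and $f^*(x)=x_1^2+1/4$, which satisfies Assumption 3.1 (i), the loss has a strict saddle.*

*iii. For ReLU and every $\varepsilon>0$, some positive teacher with unit vectors and $v_i\cdot v_j\ge-\varepsilon$ has more than one optimal direction.*

## 5 Conclusion & Future Directions

For one softplus neuron, positivity of the teacher's outgoing weights implies a unique critical point, global convergence, and compression by damped averaging. For this activation, this answers the questions of Anonymous (n.d.) on non-orthogonal vectors and unequal positive weights. A single negative weight can destroy uniqueness. It remains open to describe the landscape for signed teachers, for students with a trainable bias, and for saturating activations with general teachers.

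## References

B. Amos, L. Xu, and J. Z. Kolter. Input convex neural networks. *ICML*, 2017.

D. F. Andrews and C. L. Mallows. Scale mixtures of normal distributions. *J. R. Stat. Soc. B*, 36:99–102, 1974.

Anonymous. Towards a complete theory of neural networks with few neurons. Manuscript under double-blind review, n.d.

P. Auer, M. Herbster, and M. K. Warmuth. Exponentially many local minima for single neurons. *NeurIPS*, 1995.

Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Learning a single neuron with adversarial label noise via gradient descent. arXiv:2206.08918, 2022.

S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

S. Frei, Y. Cao, and Q. Gu. Agnostic learning of a single neuron with gradient descent. arXiv:2005.14426, 2020.

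S. Goel, S. Karmalkar, and A. Klivans. Time/accuracy tradeoffs for learning a ReLU with respect to Gaussian marginals. arXiv:1911.01462, 2019.

B. Li, M. Li, D. Wu, and T. Wang. Gradient descent on two ReLU neurons: Global landscape and bifurcation dynamics. arXiv:2610.42118, 2026.

T. Mäkeläinen, K. Schmidt, and G. P. H. Styan. On the existence and uniqueness of the maximum likelihood estimate of a vector-valued parameter in fixed-size samples. *Ann. Statist.*, 9:758–767, 1981.

I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018.

B. Şimşek, A. Bendjeddou, W. Gerstner, and J. Brea. Should under-parameterized student networks copy or average teacher weights? *NeurIPS*, 2023. arXiv:2311.01644.

B. Şimşek, A. Bendjeddou, and D. Hsu. Learning Gaussian multi-index models with gradient flow: Time complexity and directional convergence. *AISTATS*, 2025. arXiv:2411.08798.

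L. A. Stefanski. A normal scale mixture representation of the logistic distribution. *Statist. Probab. Lett.*, 11:69–70, 1991.

Y. Tian. An analytical formula of population gradient for two-layered ReLU network and its applications in convergence and critical point analysis. *ICML*, 2017.

G. Yehudai and O. Shamir. Learning a single neuron with gradient methods. *COLT*, 2020.

## A General Properties of the Gaussian Averages

For softplus, substitute $x\to\Sigma^{-1/2}x$ and $(w,a)\to(\beta\Sigma^{1/2}w,a/\beta)$, and transform $(v_i,b_i)$ like $(w,a)$. This preserves Assumption 3.1, criticality, definiteness of the Hessian, and the conclusions of Theorem 3.4. We may therefore take $\Sigma=I$ and $\sigma=\sigma_1$, provided we study the flow

$$\dot w=-\Pi\,\nabla_wL,\qquad \dot a=-\eta\,\partial_aL\tag{3}$$

for a fixed matrix $\Pi\succ0$ and a fixed $\eta>0$. All integrands grow at most polynomially, so $L$ is smooth and we may differentiate under the averages. We write $\ell=\log2$.

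By *Chebyshev's inequality* we mean the following. Under any probability measure, two non-decreasing functions of the same real variable have non-negative covariance. The sign reverses if one of them is non-increasing. Let $\varphi_V$ be the density of $\mathcal N(0,V)$.

**Fact A.1** (Andrews & Mallows, 1974; Stefanski, 1991). *There is a random variable $V>0$ such that the standard logistic density satisfies $\sigma''(z)=\mathbb E\,\varphi_V(z)$.*

The symbol $\mathbb E$ averages over $V$. Integrating twice, with an independent standard Gaussian $Z$, gives

$$\sigma(z)=\mathbb E\,\mathbb E_Z\max\{0,z+\sqrt VZ\},\qquad H(z):=\sigma(z)-z\sigma'(z)=\mathbb E[V\varphi_V(z)].$$

In particular $H$ is even and positive, and $H'=-z\sigma''$. The values $\sigma''(0)=1/4$ and $\sigma(0)=\ell$, and the second and fourth logistic moments $\pi^2/3$ and $7\pi^4/15$, yield

$$\mathbb EV^{-1/2}=\sqrt{\pi/8},\quad \mathbb EV^{1/2}=\sqrt{2\pi}\,\ell,\quad \mathbb EV=\frac{\pi^2}3<3.3,\quad \frac{\mathbb EV^2}{\mathbb EV}=\frac{7\pi^2}{15}<5.\tag{4}$$

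For $\tau\ge0$ define

$$S(\tau)=\mathbb E\sqrt{V+\tau},\qquad U(\tau)=\mathbb E\frac{V}{\sqrt{V+\tau}}=S(\tau)-2\tau S'(\tau).$$

Under $\mathcal N(0,\tau)$, the averages of $\sigma$, $H$ and $\sigma''$ are $S$, $U$ and $2S'$, each divided by $\sqrt{2\pi}$. The function $S$ is increasing and concave, and $U$ is decreasing.

Let $V'$ be an independent copy of $V$, and put $\xi=\sqrt{(V+\tau)/(V'+\tau)}$. Then $(S^2)'=\frac12\mathbb E[\xi+1/\xi]$, and $\xi$ moves monotonically towards $1$ as $\tau$ grows. Together with Eq. 4 and Jensen's inequality, this gives

$$1\le(S^2)'\le K:=\frac{\pi\ell}2<1.1,\qquad S(0)^2=4\ell K>3,\qquad S(\tau)^2\le\frac{\pi^2}3+\tau.\tag{5}$$

Now fix $w\ne0$ and write

$$r=\|w\|,\qquad z=w\cdot x,\qquad\omega=\frac V{V+r^2},\qquad y=r^2\omega.$$

Multiplying the density of $x$ by $\varphi_V(z)$ gives $(2\pi(V+r^2))^{-1/2}$ times the density of $\mathcal N(0,\Sigma_V)$. Here $\Sigma_V$ has eigenvalue $\omega$ along $w$ and eigenvalue $1$ on $w^\perp$. We write $\langle\cdot\rangle_V$ for the average under this law, for which $z\sim\mathcal N(0,y)$.

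Let $\hat{\mathbb E}$ be the expectation under the law of $V$ reweighted by $V/\sqrt{V+r^2}$ and normalized. For any function $F(x)$,

$$\langle FH(z)\rangle=\langle H(z)\rangle\,\hat{\mathbb E}\langle F\rangle_V,\qquad\langle F\sigma''(z)\rangle=\langle H(z)\rangle\,\hat{\mathbb E}\big[V^{-1}\langle F\rangle_V\big].\tag{6}$$

We abbreviate $S_r=S(r^2)$ and $U_r=U(r^2)$, and introduce the following functions of $r$:

$$\kappa=\hat{\mathbb E}\,\omega,\quad p=\hat{\mathbb E}\sqrt y,\quad q=\hat{\mathbb E}S(y),\quad\kappa_p=\frac{\hat{\mathbb E}[\omega\sqrt y]}p,\quad\kappa_q=\frac{\hat{\mathbb E}[\omega S(y)]}q,$$

$$B=\mathbb E\frac r{\sqrt{V+r^2}},\qquad T=\hat{\mathbb E}\frac{r^2}V,\qquad m=\langle\sigma(z)H(z)\rangle,\qquad u=\frac{r^2}{r^2+5}.$$

The definitions and Eq. 6 imply

$$S_r=U_r+rB,\qquad T=rB/U_r,\qquad2\pi m=U_r\,q.\tag{7}$$

**Lemma A.2.** *For every $r>0$,*

*i. $4\ell\le\kappa r^2/(1-\kappa)\le5$, and hence $\kappa r^2\le5u$;*

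*ii. $q^2\le S(\kappa r^2)^2\le3.3+5u$ and $p^2/q^2\le5u/(3+5u)$;*

*iii. $u\le B^2\le r^2/(r^2+5/2)=2u/(1+u)$;*

*iv. $2\pi M\ge S_r^2+r^2(\pi+B^2)/2$.*

*Proof.* (i) We have

$$\frac{\kappa r^2}{1-\kappa}=\frac{\mathbb E[V^2(V+r^2)^{-3/2}]}{\mathbb E[V(V+r^2)^{-3/2}]}=\frac{\mathbb E[V^{1/2}\omega^{3/2}]}{\mathbb E[V^{-1/2}\omega^{3/2}]}.$$

Chebyshev's inequality under the weight $V$ bounds the first ratio above by $\mathbb EV^2/\mathbb EV$. Under the weight $V^{-1/2}$, it bounds the second below by $\mathbb EV^{1/2}/\mathbb EV^{-1/2}=4\ell$.

(ii) Since $\hat{\mathbb E}y=\kappa r^2$, the first claim follows from the concavity of $S$, Eq. 5 and (i). Convexity of the Euclidean norm in $\mathbb R^2$ gives $q\ge\sqrt{S(0)^2+p^2}$. The second claim follows because $S(0)^2>3$ and $p^2\le\kappa r^2\le5u$.

(iii) The integrand of $B$ is convex in $V$ and concave in $V^{-1/2}$. Jensen's inequality gives $r^2/(r^2+\pi^2/3)\le B^2\le r^2/(r^2+8/\pi)$, and $8/\pi>5/2$.

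(iv) Let $t=z/r$. The coefficients of $\sigma(z)$ on the orthonormal functions $1$, $t$ and $(t^2-1)/\sqrt2$ are $S_r/\sqrt{2\pi}$, $r/2$ and $rB/\sqrt{4\pi}$, by Stein's lemma. Apply Bessel's inequality. □

## B Proofs for the One-Neuron Network

### B.1 Proof of Theorem 3.2 for General Targets

*Proof Sketch.* At a critical point, we write the Schur complement of the Hessian as a student term minus a target term (B.1.1). We bound the target term uniformly over Assumption 3.1 (B.1.2), and show that the student term exceeds this bound (B.1.3 and B.1.4). All trajectories of the flow are bounded, so the basins of the critical points partition a connected space into open sets (B.1.5). The helper lemmas are in B.5. *End of Proof Sketch.*

#### B.1.1 The Hessian at a Critical Point

Put $J=\langle f^*(x)H(z)\rangle$. Since $z\sigma'=\sigma-H$,

$$w\cdot\nabla M=2(M-m),\qquad w\cdot\nabla C=C-J.\tag{8}$$

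Since $\sigma\ge\ell$ on $[0,\infty)$, and $f^*$ is continuous and non-negative with $f^*(0)>0$, every $w$ satisfies

$$C(w)\ge c_0:=\tfrac\ell2\big\langle\min\{f^*(x),f^*(-x)\}\big\rangle>0.\tag{9}$$

At a critical point we therefore have

$$a=C/M>0,\qquad\nabla C=\tfrac a2\nabla M,\qquad J=am.\tag{10}$$

As $\partial_a^2L=2M>0$, the Hessian is positive definite if and only if the Schur complement

$$\mathcal S=a^2\Big(\tfrac12\nabla^2M-\frac{\nabla M\,\nabla M^T}{4M}\Big)-a\nabla^2C\tag{11}$$

of $\frac12\nabla^2L$ is positive definite.

*The case $w=0$.* Here $a\ell=\langle f^*\rangle$ and $\nabla M=0$. By Lemma B.3 (ii),

$$\mathcal S=\frac{a^2}4\Big((1+\ell)I-\ell\,\frac{\langle f^*xx^T\rangle}{\langle f^*\rangle}\Big)\succeq\frac{a^2}4(1-\ell)I\succ0.\tag{12}$$

*The case $w\ne0$.* Regard $M$ and $m$ as functions of $r$. Eq. 8 gives $rM'=2(M-m)$, hence $r^2M''/2=M-m-rm'$. Differentiating the density of $z$ gives $rm'=\langle(z^2/r^2-1)\sigma H\rangle$.

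The bracket in Eq. 11 has eigenvalue $M''/2-M'^2/(4M)$ along $w$, and eigenvalue $M'/(2r)$ on $w^\perp$. Using $J=am$, we obtain

$$\mathcal S=\frac{a^2m}{r^2}(R-Q),\qquad Q=\frac{r^2\langle f^*\sigma''(z)\,xx^T\rangle}{\langle f^*H(z)\rangle},\tag{13}$$

where $R$ has the following eigenvalues along $w$ and on $w^\perp$:

$$R_\parallel=2-\frac{\langle z^2\sigma H\rangle}{r^2m}-\frac mM,\qquad R_\perp=\frac Mm-1.$$

#### B.1.2 Bounding the Target Term

For a symmetric matrix $X$ we write $X[\zeta]=\zeta^TX\zeta$.

**Lemma B.1.** *Let $\gamma\in(0,1)$, and let $\zeta=\zeta_1+\zeta_2$ with $\zeta_1\parallel w$ and $\zeta_2\perp w$. Under Assumption 3.1,*

$$Q[\zeta]\le2\big(1-\gamma\kappa-(1-\gamma)\kappa_p\big)\|\zeta_1\|^2+(1+1/\gamma)\,T\,\|\zeta_2\|^2.$$

*Proof.* Let $\phi(V)=\langle f^*\rangle_V$, which is non-decreasing in $V$ by Lemma B.3 (i). Eq. 6 and Lemma B.3 (ii) give

$$D\preceq Q\preceq2D,\qquad D=\frac{\hat{\mathbb E}[\phi(V)\,(r^2/V)\,\Sigma_V]}{\hat{\mathbb E}\,\phi(V)}.$$

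The eigenvalues of $(r^2/V)\Sigma_V$ are $1-\omega$ along $w$ and $r^2/V$ on $w^\perp$. Both decrease in $V$, so Chebyshev's inequality yields

$$D[\zeta_1]\le(1-\kappa)\|\zeta_1\|^2,\qquad D[\zeta_2]\le T\|\zeta_2\|^2.\tag{14}$$

Along $w$ we need a sharper estimate. Let $\bar f(z)$ be the even part of the conditional average of $f^*$ given $z$. For $x_0\parallel w$ and $\lambda\ge1$, average over the component $x_\perp\in w^\perp$. Lemma B.3 (i) and Assumption 3.1 (ii) give

$$\langle f^*(\lambda x_0+x_\perp)\rangle\le\langle f^*(\lambda x_0+\lambda x_\perp)\rangle\le\lambda\langle f^*(x_0+x_\perp)\rangle.$$

Thus $\bar f(z)/|z|$ is non-increasing in $|z|$. On the other hand, $z^2\sigma''/H$ is increasing in $|z|$ by Lemma B.4 (i). Chebyshev's inequality under the weight $|z|H(z)$, followed by Eq. 6, gives

$$Q[w/r]=\frac{\langle\bar f\,z^2\sigma''\rangle}{\langle\bar fH\rangle}\le\frac{\langle|z|^3\sigma''\rangle}{\langle|z|H\rangle}=\frac{\hat{\mathbb E}[2y^{3/2}/V]}{\hat{\mathbb E}\sqrt y}=2(1-\kappa_p).\tag{15}$$

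Here we used $\langle|z|^3\rangle_V=2y\langle|z|\rangle_V$ and $y/V=1-\omega$.

To combine the two estimates, set $N=2D-Q$, so that $0\preceq N\preceq D$. The inequality $2|\zeta_1^TN\zeta_2|\le\gamma N[\zeta_1]+N[\zeta_2]/\gamma$ implies

$$N[\zeta]\ge(1-\gamma)N[\zeta_1]-(1/\gamma-1)D[\zeta_2].$$

Since $D[\zeta]=D[\zeta_1]+D[\zeta_2]$, it follows that

$$Q[\zeta]\le2\gamma D[\zeta_1]+(1-\gamma)Q[\zeta_1]+(1+1/\gamma)D[\zeta_2].$$

Inserting Eqs. 14 and 15 completes the proof. □

#### B.1.3 Bounding the Student Term

**Lemma B.2.** *Let $r>0$ and $\gamma=1-Bp/q$. Then*

*i. $\kappa_q\le\gamma\kappa+(1-\gamma)\kappa_p$;*

*ii. $R_\parallel>2(1-\kappa_q)$;*

*iii. $\gamma\in(0,1)$ and $R_\perp>(1+1/\gamma)T$;*

*iv. $R_\perp>3r^2/4$.*

*Proof.* (i) On $[0,r]$, the function $s\mapsto Bs-S(s^2)$ has derivative $B-\mathbb E[s/\sqrt{V+s^2}]\ge0$. Since $\sqrt y=r\sqrt\omega\le r$, Chebyshev's inequality under $\hat{\mathbb E}$ gives $\operatorname{Cov}(\omega,S(y))\le B\operatorname{Cov}(\omega,\sqrt y)$. This reads $q(\kappa_q-\kappa)\le Bp(\kappa_p-\kappa)$, which is the claim.

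(ii) By Stein's lemma, $\langle z^2\sigma\rangle_V=y\langle\sigma+z\sigma'\rangle_V=y\langle2\sigma-H\rangle_V$. With Eq. 6 and $U(y)\ge U_r$, we get

$$\frac{\langle z^2\sigma H\rangle}{r^2m}=2\kappa_q-\frac{\hat{\mathbb E}[\omega U(y)]}q\le2\kappa_q-\frac{\kappa U_r}q.$$

Eq. 7 then gives

$$R_\parallel-2(1-\kappa_q)\ge\frac{U_r}{2\pi Mq}\,(2\pi M\kappa-q^2).$$

By Lemma A.2 (ii), (iv) and Eq. 5, we have $2\pi M\ge S(0)^2+(1+\pi/2)r^2$ and $q^2\le S(0)^2+K\kappa r^2$. By Lemma A.2 (i), $S(0)^2(1-\kappa)\le K\kappa r^2$. Therefore

$$2\pi M\kappa-q^2\ge\kappa r^2\,(1+\pi/2-2K)>0.$$

(iii) By Eq. 5 and Lemma A.2 (i), (ii),

$$S_r^2-S_rq\ge\tfrac12(S_r^2-q^2)\ge\tfrac12(r^2-\kappa r^2)\ge\tfrac12(r^2-5u)=\tfrac12r^2u.$$

Lemma A.2 (iii), (iv) now give $2\pi M-S_rq\ge r^2(\pi/2+u)$. By Eq. 7, $R_\perp-T=(2\pi M-S_rq)/(U_rq)>0$, and

$$\delta:=\frac T{R_\perp-T}=\frac{rBq}{2\pi M-S_rq}\le\frac Br\cdot\frac q{\pi/2+u}.$$

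We have $q^2\le3.3+5u\le\frac75(\pi/2+u)^2$. Indeed, the difference between the last two expressions is at least $1.4u^2-0.61u+0.15$, which has negative discriminant. Lemma A.2 (iii) also gives $B^2/r^2\le2(1-u)/(5(1+u))$. Combining these with Lemma A.2 (ii), (iii),

$$\frac{\delta^2}{1-u}\le\frac{14}{25(1+u)},\qquad\frac{(Bp/q)^2}u\le\frac{10u}{(1+u)(3+5u)}.$$

The Cauchy–Schwarz inequality with weights $1-u$ and $u$ yields

$$\Big(\delta+\frac{Bp}q\Big)^2\le\frac1{1+u}\Big(\frac{14}{25}+\frac{10u}{3+5u}\Big)<1.$$

The last inequality is equivalent to $125u^2-120u+33>0$, whose discriminant is $-2100$. Hence $0<\delta<\gamma<1$, and $R_\perp=(1+1/\delta)T>(1+1/\gamma)T$.

(iv) Since $q\le S_r$ and $rBS_r=r^2(S^2)'(r^2)\ge r^2$, Eqs. 5 and 7 give

$$2\pi m\le(S_r-rB)S_r\le S_r^2-r^2\le\pi^2/3.$$

By Lemma A.2 (iv), it follows that $2\pi(M-m)\ge(1+\pi/2)r^2$. Finally, $(1+\pi/2)/(\pi^2/3)>3/4$. □

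#### B.1.4 Every Critical Point Is a Non-Degenerate Minimum

Apply Lemma B.1 with $\gamma=1-Bp/q$. By Lemma B.2 (i)–(iii), every $\zeta\ne0$ satisfies

$$Q[\zeta]\le2(1-\kappa_q)\|\zeta_1\|^2+(1+1/\gamma)T\|\zeta_2\|^2<R[\zeta].$$

With Eqs. 12 and 13, this shows that the Hessian is positive definite at every critical point.

#### B.1.5 Convergence and Uniqueness

Consider a solution of Eq. 3. As $L\ge0$, its squared speed is integrable, so it exists for all positive times. The loss is non-increasing, so $a^2M$ stays bounded. Since $M\ge\ell^2+r^2/4$ by Lemma A.2 (iv), both $|a|$ and $|a|r$ stay bounded.

Whenever $a\le0$, Eq. 9 gives $\dot a=2\eta(C-aM)\ge2\eta c_0$. Hence $a$ is positive from some finite time on. Define $W=w^T\Pi^{-1}w-a^2/\eta$. By Eq. 8,

$$\dot W=2(a\,\partial_aL-w\cdot\nabla_wL)=4a(am-J).$$

Eq. 6 and Jensen's inequality give $J\ge f^*(0)\langle H\rangle$. Also $m=\langle H\rangle q/\sqrt{2\pi}\le2\langle H\rangle$, because $q<3$. Both bounds hold at $w=0$ as well. Thus $W$ is non-increasing while $0<a\le f^*(0)/2$. While $a\ge f^*(0)/2$, the bound on $|a|r$ bounds $r$, and hence $W$. So $W$ is bounded above, and the trajectory is bounded.

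A bounded gradient trajectory has a critical point among its limit points. By B.1.4 this point is asymptotically stable, so the trajectory converges to it. The basins of the critical points are therefore open, non-empty and disjoint, and they cover $\mathbb R^{d+1}$. By connectedness there is exactly one critical point. It is the global minimum, because the flow reaches it from every point without increasing the loss. □

### B.2 Proof of Theorem 3.3 for ReLU

By homogeneity we may take $\|v_i\|=1$. Write $w=rn$ with $\|n\|=1$, and let $\alpha_i$ be the angle between $n$ and $v_i$. The formula of Cho & Saul (2009) gives

$$L=\frac{(ar)^2}2-\frac{ar}\pi F(n)+\text{const},\qquad F(n)=\sum_ib_i\big(\sin\alpha_i+(\pi-\alpha_i)\cos\alpha_i\big).$$

The angles cannot all equal $\pi$, so $F>0$. A point with $w\ne0$ is thus critical if and only if $ar=F(n)/\pi$ and $n$ is critical for $F$ on the sphere. The global minima of $L$ correspond to the maxima of $F$.

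The function $F$ is $C^2$ (see also Safran & Shamir, 2018). Put $\Lambda=\sum_ib_i(\pi-\alpha_i)\cos\alpha_i$. For a unit tangent vector $\zeta$, the spherical derivatives are

$$\nabla F=\sum_ib_i(\pi-\alpha_i)v_i-\Lambda n,\qquad\nabla^2F[\zeta]=\sum_ib_i\frac{(v_i\cdot\zeta)^2}{\sin\alpha_i}-\Lambda.$$

Since $|v_i\cdot\zeta|\le\sin\alpha_i$, each fraction extends continuously by zero where $\sin\alpha_i=0$.

At a critical point, $\Lambda n=\sum_ib_i(\pi-\alpha_i)v_i$ is a non-zero element of $\mathcal K$. If $\Lambda<0$, then $n\in-\mathcal K$ and $\nabla^2F\succ0$. If $\Lambda>0$, then $n\in\mathcal K$, so all $\alpha_i\le\pi/2$. Let $\epsilon_i=\operatorname{sign}(v_i\cdot\zeta)$. Because the Gram matrix of the $v_i$ has non-negative entries,

$$\sum_ib_i\frac{(v_i\cdot\zeta)^2}{\sin\alpha_i}\le\sum_ib_i|v_i\cdot\zeta|\le\Big\|\sum_i\epsilon_ib_iv_i\Big\|\le\frac2\pi\Big\|\sum_ib_i(\pi-\alpha_i)v_i\Big\|=\frac2\pi\Lambda.$$

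Hence $\nabla^2F\prec0$ in this case. Note that $\mathcal K\cap-\mathcal K=\{0\}$.

The ascent flow of $F$ has the form $\dot n=c(t)-\Lambda(t)n$ with $c(t)\in\mathcal K$. By variation of constants, it preserves the compact connected set of unit vectors in $\mathcal K$. Every critical point in this set is asymptotically stable, so the basin argument of B.1.5 shows that there is exactly one. The descent flow gives exactly one critical point in $-\mathcal K$ in the same way. The former is the maximum of $F$. At the latter, $ar>0$ and $\nabla^2F\succ0$, so $L$ has a direction of negative curvature. □

### B.3 Proof of Theorem 3.4 for Softplus

Let $(w,a)$ be the critical point. If $w=0$, then $0=\nabla C=\frac14\sum_ib_iv_i$. Moreover $a\ell=\sum_ib_i\langle\sigma(v_i\cdot x)\rangle\ge\ell\sum_ib_i$, strictly unless all $v_i=0$. The theorem follows with $\lambda_i=b_i/a$.

Assume $w\ne0$. For each inequality, we build a function of $v$ that is minimized at $w$ and whose weighted sum over the teacher neurons is fixed by Eq. 10. Write $\sigma(z)=z/2+\psi(z)$, where $\psi(z)=\log(2\cosh(z/2))$ is even. Since $H$ is not proportional to $\sigma$,

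$$\Delta:=M\langle H^2\rangle-m^2>0.$$

From $z\sigma'=\sigma-H$ we also have

$$\langle z\sigma'\sigma\rangle=M-m,\qquad\langle z\sigma'H\rangle=m-\langle H^2\rangle,\qquad\langle(z\sigma')^2\rangle=M-2m+\langle H^2\rangle.\tag{16}$$

The first quantity is positive by Lemma B.2 (iv). The second is positive because it equals $\langle z\psi'H\rangle$.

#### B.3.1 Bounding the Outgoing Weight

Let $\mu=\langle z\sigma'H\rangle/(M-m)>0$, and define

$$G_1(v)=\big\langle\sigma(v\cdot x)(H-\mu\sigma)(z)\big\rangle=\big\langle\psi(v\cdot x)(H-\mu\psi)(z)\big\rangle-\frac\mu4\,v\cdot w.$$

By Eq. 16, $w\cdot\nabla G_1(w)=0$ and $G_1(w)=\Delta/(M-m)>0$. The function $H-\mu\psi$ is even and decreasing in $|z|$. Lemma B.5 therefore gives $G_1(v)>G_1(w)$ for $v\ne w$. By Eq. 10,

$$aG_1(w)=J-\mu C=\sum_ib_iG_1(v_i)\ge G_1(w)\sum_ib_i.$$

Thus $a\ge\sum_ib_i$, strictly unless all $v_i=w$.

#### B.3.2 Bounding the Damping Factor

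Define

$$P(v)=\langle\sigma'(z)\sigma'(v\cdot x)\rangle>0,\qquad A(v)=\langle\sigma''(z)\sigma(v\cdot x)\rangle,\qquad\Gamma=P+A.$$

Stein's lemma gives $\nabla C=\sum_ib_i(P(v_i)v_i+A(v_i)w)$ and $\frac12\nabla M=\Gamma(w)w$. Hence $r^2\Gamma(w)=M-m$, and Eq. 10 becomes

$$\Lambda w=\sum_ib_iP(v_i)\,v_i,\qquad\Lambda=a\Gamma(w)-\sum_ib_iA(v_i).$$

It suffices to prove that

$$\sum_ib_i\Gamma(v_i)\le a\Gamma(w),\quad\text{strictly unless all }v_i=w.\tag{17}$$

Indeed, Eq. 17 says $\Lambda\ge\sum_ib_iP(v_i)>0$, so we can take $\lambda_i=b_iP(v_i)/\Lambda$.

For a number $\nu$ chosen below, put $\alpha=(\nu+r^{-2})R_\perp$ and

$$G_2(v)=\big\langle\sigma(v\cdot x)\big(\alpha H(z)-\nu z\sigma'(z)\big)\big\rangle-\Gamma(v).$$

The choice of $\alpha$ gives $G_2(w)=\alpha m-(\nu+r^{-2})(M-m)=0$. Using Eq. 16,

$$w\cdot\nabla G_2(w)=\alpha\langle z\sigma'H\rangle-\nu\langle(z\sigma')^2\rangle-2\langle z\sigma'\sigma''\rangle=\Big\langle z\psi'\Big(\frac{R_\perp}{r^2}H-2\sigma''\Big)\Big\rangle-\nu\frac\Delta m.$$

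By Lemma B.2 (iv) and Lemma B.4 (ii), $R_\perp H/r^2>3\ell\sigma''>2\sigma''$. We can therefore choose $\nu>0$ such that $w\cdot\nabla G_2(w)=0$. Then $\alpha>3/4$, so $\Psi=\alpha H-\sigma''-\nu z\psi'$ is even and decreasing in $|z|$ by Lemma B.4 (iii). Separating even and odd parts,

$$G_2(v)=\langle\psi(v\cdot x)\Psi(z)\rangle-\frac\nu4\,v\cdot w-\langle\psi'(z)\psi'(v\cdot x)\rangle-\frac14.$$

Lemma B.5 gives $G_2(v)>0$ for $v\ne w$. Summing over the teacher neurons and using Eq. 10,

$$0\le\sum_ib_iG_2(v_i)=\alpha J-\nu(C-J)-\sum_ib_i\Gamma(v_i)=a\Gamma(w)-\sum_ib_i\Gamma(v_i).$$

This proves Eq. 17 and the theorem. □

### B.4 Proof of Proposition 4.1

(i) The loss is invariant under exchanging $w_1$ and $w_2$ while changing the sign of $a$. A unique minimizer would thus have $a=0$. However, $C(1,0,\dots,0)=\operatorname{Var}\sigma(x_1)>0$, so $a=0$ is not optimal.

(ii) Since $f^*$ is even, $(0,\langle f^*\rangle/\ell)$ is critical. We have $\langle f^*x_1^2\rangle/\langle f^*\rangle=13/5$. The equality in Eq. 12 then gives $\mathcal S_{11}=a^2(1-8\ell/5)/4<0$.

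(iii) Take equal weights and the $k$ unit vertices of a centered regular simplex in $\mathbb R^{k-1}$. Then $v_i\cdot v_j=-1/(k-1)\ge-\varepsilon$ for large $k$. The function $F$ of B.2 is invariant under the symmetry group of the simplex, which fixes no unit vector. Its maximizer cannot be unique. □

### B.5 Helper Lemmas

**Lemma B.3.** *Let $f^*$ satisfy Assumption 3.1, and let $X$ be a centered Gaussian vector, over which we average.*

*i. For every $x_0$, the function $\lambda\mapsto\langle f^*(x_0+\lambda X)\rangle$ is non-decreasing on $[0,\infty)$.*

*ii. If $X$ has covariance $\Omega\succ0$, then $\langle f^*(X)\rangle\,\Omega\preceq\langle f^*(X)XX^T\rangle\preceq2\langle f^*(X)\rangle\,\Omega$.*

*Proof.* The function in (i) is even and convex, which proves (i). For (ii), a linear change of variables reduces to $\Omega=I$. Let $Y=\langle f^*(X)(XX^T-I)\rangle$. Differentiating the Gaussian density gives, for a unit vector $\zeta$,

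$$Y[\zeta]=\frac d{d\lambda}\Big|_{\lambda=1}\big\langle f^*\big(X+(\lambda-1)(\zeta\cdot X)\zeta\big)\big\rangle,\qquad\operatorname{tr}Y=\frac d{d\lambda}\Big|_{\lambda=1}\langle f^*(\lambda X)\rangle.$$

The first expression is non-negative by (i), applied conditionally on the component of $X$ orthogonal to $\zeta$. The second is at most $\langle f^*\rangle$ by Assumption 3.1 (ii). Hence $0\preceq Y\preceq\langle f^*\rangle I$. □

**Lemma B.4.** *Softplus has the following properties:*

*i. $z^2\sigma''(z)/H(z)$ is increasing in $|z|$;*

*ii. $H\ge4\ell\sigma''$;*

*iii. $\alpha H-\sigma''$ is decreasing in $|z|$ for $\alpha\ge1/2$.*

*Proof.* Let $z>0$, and recall that $\sigma''(z)=1/(4\cosh^2(z/2))$.

(i) From $H(z)=\int_z^\infty t\sigma''(t)\,dt$ we get

$$\frac{H(z)}{z^2\sigma''(z)}=\int_1^\infty\lambda\,\frac{\cosh^2(z/2)}{\cosh^2(\lambda z/2)}\,d\lambda.$$

The logarithmic derivative of the integrand in $z$ is $\tanh(z/2)-\lambda\tanh(\lambda z/2)<0$.

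(ii) Apply Chebyshev's inequality to $V$ and $e^{-z^2/(2V)}$ under the weight $V^{-1/2}$. This gives $H/\sigma''\ge\mathbb EV^{1/2}/\mathbb EV^{-1/2}=4\ell$.

(iii) The derivative is $\sigma''(z)(\tanh(z/2)-\alpha z)<0$. □

**Lemma B.5.** *Fix $w\ne0$, $c_1>0$ and $c_2\ge0$. Let $\Psi$ be even, continuous, decreasing in $|z|$, and of at most linear growth. Define*

$$G(v)=\langle\psi(v\cdot x)\Psi(z)\rangle-c_1\,v\cdot w-c_2\langle\psi'(z)\psi'(v\cdot x)\rangle.$$

*If $w\cdot\nabla G(w)=0$, then $G(v)>G(w)$ for all $v\ne w$.*

*Proof.* Write $z=rt$ and $v\cdot x=st+nt'$, where $t,t'$ are independent standard Gaussians, $s=v\cdot w/r$, and $n\ge0$. We regard $G$ as a function of $(s,n)$. The point $v=w$ corresponds to $(r,0)$.

*The ray $n=0$, $s>0$.* Here $\partial_sG=g(s)-c_1r-c_2h(s)$, where

$$g(s)=\langle t\psi'(st)\Psi(rt)\rangle,\qquad h(s)=\langle t\psi'(rt)\psi''(st)\rangle.$$

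The function $h$ is positive and decreasing. Since $\partial_sG(r,0)=0$, we have $g(r)>0$. Using $\psi'(z)=\frac12\tanh(z/2)$,

$$sg'(s)=\Big\langle t\psi'(st)\,\frac{st}{\sinh(st)}\,\Psi(rt)\Big\rangle.$$

The last two factors decrease in $|t|$. Chebyshev's inequality under the weight $t\psi'(st)\ge0$ thus shows that $g'(s)>0$ whenever $g(s)>0$. Once positive, $g$ is therefore strictly increasing from then on. It follows that $g(s)-g(r)$ has the sign of $s-r$, and so does $\partial_sG(s,0)$. Hence $G(s,0)>G(r,0)$ for all $s\ge0$ with $s\ne r$.

*The region $s\ge0$, $n>0$.* Chebyshev's inequality gives $0<g(r)\le\langle t\psi'(rt)\rangle\langle\Psi(rt)\rangle$, so $\langle\Psi(rt)\rangle>0$. By Stein's lemma, Fact A.1 and Chebyshev's inequality again,

$$\partial_n\langle\psi(st+nt')\Psi(rt)\rangle=n\,\mathbb E\langle\varphi_{V+n^2}(st)\Psi(rt)\rangle\ge n\,\mathbb E\langle\varphi_{V+n^2}(st)\rangle\,\langle\Psi(rt)\rangle>0.$$

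The average of $\psi'(st+nt')$ over $t'$ is $\mathbb E\int_0^{st}\varphi_{V+n^2}$. It has the sign of $st$, and its modulus is non-increasing in $n$. Thus $\langle\psi'(z)\psi'(v\cdot x)\rangle$ is non-negative and non-increasing in $n$. We conclude that $G(s,n)>G(s,0)$.

*The region $s<0$.* Replacing $s$ by $-s$ leaves the first term of $G$ unchanged and reverses the signs of the other two. Hence $G(s,n)>G(|s|,n)\ge G(r,0)$. □
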